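\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Exponential Convergence Time of Gradient Descent\\
for Deep Linear Neural Networks of Arbitrary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient descent on objectives $f(W_k\cdots W_1)$, where the $W_j$ are $d\times d$ matrices with Xavier initialization. The known lower bounds on the convergence time are exponential in the depth $k$ when $d=1$, but disappear once the width $d$ reaches $k$. We prove an $\exp(\Omega(k))$ lower bound whose exponent does not depend on the width, for a class of losses under which low-rank predictors do no better than the zero predictor. It includes the multiclass hinge loss on linearly separable Gaussian data, the spectral norm error, and the squared loss with a small spectral norm penalty. The bound holds for gradient flow, and for gradient descent with steps of bounded length that satisfy the usual sufficient decrease condition. The main tool is a robust form of rank collapse, valid in a ball whose radius is a constant fraction of the norm of the initialization. The unpenalized squared loss remains open.
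\end{abstract}

\section{Introduction}

Depth can make a neural network hard to train, and width is the usual remedy. The simplest model in which this trade-off can be examined is the linear network $x\mapsto W_k\cdots W_1x$, whose training problem is
\begin{equation}\label{eq:obj}
\min_{W_1,\ldots,W_k\in\reals^{d\times d}}F(W_1,\ldots,W_k):=f(W_k\cdots W_1)
\end{equation}
for some loss function $f$.

For $d=1$, \citet{shamir} proved that gradient descent with Xavier initialization needs $\exp(\Omega(k))$ iterations. His experiments suggested that the same can happen for $d>1$, but he left open whether multi-dimensional layers circumvent the bound. Later work on the squared loss showed that width does help. \citet{duhu} proved fast convergence when the hidden width is at least nearly linear in $k$, times a factor that grows with the rank of the data and the output dimension. Conversely, \citet{hxp} proved that if all widths are $\Ocal(k^{1-a})$ for a constant $a\in(0,1]$, then $\exp(\Omega(k^a))$ iterations are required. To our knowledge, this is the strongest lower bound in the literature for multi-dimensional networks with Xavier initialization.

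Both lower bounds come from vanishing gradients: a product of $\Omega(k)$ random layers shrinks vectors by a factor $\exp(-\Omega(k/d))$, so the iterates hardly move. This argument cannot extend to $d\gg k$, where such a product nearly preserves the length of any fixed vector \citep{duhu}. On the other hand, the positive result requires hidden layers much wider than the output. Neither says anything about wide networks whose input, hidden and output dimensions are comparable.

In this paper, we show that such networks can still require $\exp(\Omega(k))$ time, \emph{with an exponent that is independent of the width}. Roughly speaking, if no matrix of rank less than $r$ has a smaller loss than the zero matrix, then improving on the zero matrix takes time
\[
\exp\left(\Omega\left(k\,(r/d)^{3/2}\right)\right)
\]
(\thmref{thm:main}). Several natural losses have $r=\Omega(d)$, among them the multiclass hinge loss on Gaussian inputs labeled by their largest coordinate. The obstacle is a loss of rank. It is well known that most singular values of a product of Gaussian matrices are exponentially small \citep{newman,hp}, and this has been linked to difficulties in training \citep{daneshmand}. We prove that the collapse survives all perturbations of the weights up to a constant relative size (\thmref{thm:ball}), and that training needs exponential time to produce a larger perturbation. For $r$ close to $d$, a second argument covers every Xavier distribution and allows steps that increase the objective (\thmref{thm:steps}). Its case $d=1$ contains Theorem 1 of \citet{shamir}, without the anti-concentration assumption made there.

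Two limitations should be kept in mind. First, our assumption excludes the plain squared loss, for which we obtain only a polynomial bound (\secref{sec:squared}). Second, since gradients need not be small in wide networks, for $d>1$ we place conditions on the steps, and do not cover every constant step size. Thus our results reach widths that are inaccessible to the bound of \citet{hxp}, but do not subsume it.

Finally, \citet{laurent} showed that a non-differentiable convex loss can create suboptimal local minima in a linear network. Our bounds do not rely on such minima, and also apply to some smooth non-convex losses.

\section{Preliminaries}

\textbf{Notation.} For a matrix $M$, we write $\norm{M}$, $\norm{M}_F$ and $\norm{M}_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$ for the singular values. Let
\[
v_r(M):=\left(\sigma_1(M)\cdots\sigma_r(M)\right)^{1/r},\qquad\text{so that}\qquad \sigma_r(M)\leq v_r(M)\leq\norm{M}_*/r~.
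\]
We use Horn's inequality $v_r(MN)\leq v_r(M)v_r(N)$. We also use Weyl's inequalities: the sum and the product of the $r$ largest moduli of eigenvalues are at most the sum and the product of the $r$ largest singular values, respectively (see \citealp{bhatia}). We collect the parameters in $\theta=(W_1,\ldots,W_k)$, with $\norm{\theta}^2=\sum_j\norm{W_j}_F^2$, and let $P(\theta)=W_k\cdots W_1$. Also, $\bar f:=f-f(0)$ and $\bar F:=F-f(0)$. Asymptotic notation hides constants independent of both $k$ and $d$.

\textbf{Gradient Descent.} The function $f$ is either differentiable or convex. In the convex case, $\nabla f(P)$ denotes an arbitrary subgradient. With $A_j=W_{j-1}\cdots W_1$ and $B_j=W_k\cdots W_{j+1}$, we have $\nabla F=(G_1,\ldots,G_k)$, where
\begin{equation}\label{eq:grad}
G_j=B_j^\top\,\nabla f(P)\,A_j^\top~.
\end{equation}
Gradient descent is the iteration $\theta(t+1)=\theta(t)-\eta_t\nabla F(\theta(t))$, $t=0,1,\ldots$, where the step sizes $\eta_t>0$ may be chosen adaptively. The \emph{training time} of $\theta(T)$ is $\sum_{t<T}\eta_t$. For bounded step sizes, a lower bound on the training time is a lower bound on the number of iterations.

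When $f$ is convex or continuously differentiable, we also consider gradient flow. This is any absolutely continuous curve with $\dot\theta=-\nabla F(\theta)$ almost everywhere, and the training time of $\theta(T)$ is then $T$. The flow satisfies $\frac{d}{dt}F=-\norm{\nabla F}^2$ almost everywhere. (For convex $f$, differentiate $s\mapsto f(P(s))-\inner{\nabla f(P(t)),P(s)}$ at its minimizer $s=t$.)

\textbf{Random Initialization.} Under Xavier initialization \citep{glorot}, the entries of $W_1(0),\ldots,W_k(0)$ are independent copies of $\xi/\sqrt d$, where $\E[\xi]=0$ and $\E[\xi^2]=1$. We use this initialization throughout.

\section{Exponential Convergence Time at Every Width}\label{sec:main}

Our condition on the loss has two parameters, an integer $1\leq r\leq d$ and a scale $L>0$.

\begin{assumption}\label{assump:f}
For every $P$ and every choice of $\nabla f(P)$:
\begin{enumerate}
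\item If $\sigma_r(P)<\frac12$, then $~-L\sigma_r(P)\leq\bar f(P)\leq\inner{\nabla f(P),P}+L\sigma_r(P)$.
\item $\bar f(P)\leq L(1+\norm{P}^2)$ and $\norm{\nabla f(P)}_*\leq L+|\bar f(P)|$.
\end{enumerate}
\end{assumption}

For convex $f$, the inequality $\bar f(P)\leq\inner{\nabla f(P),P}$ is automatic. Moreover, $\sigma_r(P)$ is the spectral distance from $P$ to the matrices of rank less than $r$. Hence the assumption holds whenever
\begin{equation}\label{eq:convex}
\text{$f$ is convex, $L$-Lipschitz in the spectral norm, and $f(P)\geq f(0)$ if $\operatorname{rank}(P)<r$.}
\end{equation}
The following lemma gives examples. It is proved, along with the theorems below, in \secref{sec:proofs}.

\begin{lemma}\label{lem:examples}
Let $Y$ be an orthogonal matrix. The following losses satisfy Assumption \ref{assump:f}.
\begin{enumerate}
\item[(a)] The multiclass hinge loss \citep{cs}, with $x\sim\mathcal N(0,I_d)$ and $y=\arg\max_ix_i$:
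\[
f(P)=\E\left[\max\left\{0,\;1+\max_{j\neq y}(Px)_j-(Px)_y\right\}\right].
\]
Here $d\geq d_0$, $r=\lceil c_0d\rceil$ and $L=2\sqrt{2\log(2d)}$, for universal constants $c_0,d_0>0$. We have $f(0)=1$ and $\inf f=0$.
\item[(b)] $f(P)=\norm{P-Y}$, with $r=d$ and $L=1$. We have $f(0)=1$ and $f(Y)=0$.
\item[(c)] $f(P)=\frac12\norm{P-Y}_F^2+\lambda\norm{P}$ for $\lambda\in[2,d]$, with $r=\lfloor\lambda\rfloor$ and $L=2d$. We have $f(0)=d/2$ and $f(Y)=\lambda$.
\item[(d)] $f(P)=\frac12\norm{P}_F^2-4r\log\cosh\left(\inner{P,Y}/4r\right)$, with $L=4d^2/r$. We have $f(0)=0$ and $f(Y)\leq 3r-d/2$.
\end{enumerate}
\end{lemma}

The first three losses are convex. The last is smooth: up to an additive constant, it is a soft minimum of the squared losses with targets $Y$ and $-Y$.

\subsection{Gradient Flow and Steps with Sufficient Decrease}

We first consider the following class of initializations. It includes the Gaussian, uniform and Rademacher distributions.

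\begin{assumption}\label{assump:init}
The variable $\xi$ is symmetric, and $\E[\xi^{2m}]\leq(2m-1)!!$ for every integer $m\geq1$.
\end{assumption}

Define
\[
\alpha:=\frac rd~,\qquad \gamma:=k\alpha^{3/2}~,\qquad \rho:=\frac{\alpha^2\sqrt{kd}}{64}~.
\]
Note that $\E\norm{\theta(0)}^2=kd$, so for $r=\Omega(d)$ the radius $\rho$ is a constant fraction of the typical norm of the initialization. For a fixed $\kappa\in(0,1)$, we require each step of gradient descent to satisfy
\begin{equation}\label{eq:descent}
F(\theta(t+1))\leq F(\theta(t))-\kappa\eta_t\norm{\nabla F(\theta(t))}^2
\qquad\text{and}\qquad
\norm{\theta(t+1)-\theta(t)}\leq\rho/2~.
\end{equation}
The first inequality is Armijo's condition. Backtracking enforces it wherever $F$ is differentiable, and it holds with $\kappa=\frac12$ if $\nabla F$ is $1/\eta_t$-Lipschitz along the step. The second inequality follows from the first if $\eta_t\leq\kappa\rho^2/(4(F(\theta(0))-\inf f))$.

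\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $\kappa$, with the following property. Suppose that Assumptions \ref{assump:f} and \ref{assump:init} hold, that $r,k\geq2$, and that $\gamma\geq C\log k$. Then with probability at least $1-e^{-c\gamma}$, every gradient flow, and every run of gradient descent obeying \eqref{eq:descent}, satisfies
\[
F(\theta(T))~\geq~f(0)-Le^{-c\gamma}
\]
as long as the training time is at most $\frac dLe^{c\gamma}$.
\end{theorem}

If $r=\Omega(d)$, then $\gamma=\Omega(k)$, and the theorem applies to all depths above a constant. Consider example (b), example (c) with $\lambda=\delta d$ for a fixed $\delta\in(0,\frac12)$, or example (d) with $r=\lfloor d/12\rfloor$. In each case, closing a constant fraction of the gap $f(0)-\inf f$ takes time $\exp(\Omega(k))$, however large $d$ is. The same holds for the hinge loss at all widths $d\geq d_0$ up to doubly exponential in $k$, the restriction coming from the factor $L$.

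The theorem also covers networks with input and output dimension $n\leq d$. It suffices to let $f$ depend on the top left $n\times n$ block of $P$. This preserves Assumption \ref{assump:f}, because passing to a submatrix does not increase $\sigma_r$. For examples (a) and (b) with $n$ at most polynomial in $k$, polynomial training time thus requires hidden width $d=\Omega(n(k/\log k)^{2/3})$. We do not claim that the power $3/2$ in $\gamma$ is optimal.

The proof rests on the next result, which involves neither the loss nor the algorithm.

\begin{theorem}\label{thm:ball}
Under Assumption \ref{assump:init}, for any $k\geq1$ and $2\leq r\leq d$, with probability at least $1-\exp(-k\alpha r^2/128)$,
\[
\sup_{\theta:\,\norm{\theta-\theta(0)}\leq\rho}v_r(P(\theta))~\leq~\frac{2}{\sqrt\alpha}\,e^{-k\alpha/64}~.
\]
\end{theorem}

Here is how the two theorems are related. By \thmref{thm:ball}, no point of a large ball around the initialization is noticeably better than the zero predictor. Since $P(\theta)$ is homogeneous of degree $k$, the gradient in this ball has norm at least of order $\sqrt{k/r}\cdot\bar F$, unless $\bar F$ is already tiny. Large gradients now work against the algorithm: each time it travels a distance of order $\sqrt{r/k}$, the value of $\bar F$ is halved. Thus $\bar F$ becomes exponentially small well before the boundary is reached. From then on almost no decrease is available inside the ball, so covering the remaining distance takes exponential time.

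\subsection{General Step Sizes and Distributions}

When $r$ is close to $d$, we can dispense with both Assumption \ref{assump:init} and \eqref{eq:descent}.

\begin{theorem}\label{thm:steps}
Let $\xi$ have any zero-mean, unit-variance distribution. If $d=1$, assume also that $\E|\xi|\leq1-c_2$ for some $c_2>0$. There are $c,C>0$, universal for $d\geq2$ and depending only on $c_2$ for $d=1$, with the following property. Suppose that $k\geq C$ and $r\geq(1-c)d$, and that Assumption \ref{assump:f} holds at all $P$ with $\sigma_r(P)<\frac12$. Then with probability at least $1-e^{-ck}$, every run of gradient descent with training time at most $\frac dLe^{ck}$ and with
\begin{equation}\label{eq:qv}
\sum_{t<T}\norm{\theta(t+1)-\theta(t)}^2\leq ckd
\end{equation}
satisfies $F(\theta(T))\geq f(0)-Le^{-ck}$. For gradient flow, and for gradient descent with $d=1$, the conclusion holds without \eqref{eq:qv}.
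\end{theorem}

For instance, consider the clipped subgradient method on example (b), with $\eta_t\leq1$ and step lengths at most $\frac12\sqrt{d/(t+1)}$. The sum in \eqref{eq:qv} is at most $\frac d4(1+\log T)$, so this method needs $\exp(\Omega(k))$ iterations at every width.

When $d=r=1$, the hypothesis on $f$ holds for any differentiable function that is $L/2$-Lipschitz on $[-\frac12,\frac12]$. A constant step size $\eta\leq e^{ck/2}$ then needs $\exp(\Omega(k))$ iterations to improve on $f(0)$ by a constant. This recovers Theorem 1 of \citet{shamir}.

\section{The Squared Loss}\label{sec:squared}

If $f$ is differentiable and $r\geq2$, then Assumption \ref{assump:f}, applied to matrices of rank one, forces $\nabla f(0)=0$. Hence it does not cover the loss $f(P)=\frac12\norm{P-Y}_F^2$ with $Y$ orthogonal, used in the experiments of \citet{shamir}. For this loss, the network can make progress one singular direction at a time.

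A vanishing penalty is enough to restore a super-polynomial bound. In example (c), take $\lambda=d/\sqrt k$, so that the penalty at the target is a $2/\sqrt k$ fraction of $f(0)$. Then \thmref{thm:main} gives training time $\exp(\Omega(k^{1/4}))$ for all $d\geq2\sqrt k$.

Without a penalty, we can show the following. Let $d\geq3$, let $k$ exceed a universal constant, and apply \thmref{thm:ball} with $r=\lceil d/2\rceil$. With high probability, $\sigma_r(P)\leq\frac14$ within distance $\sqrt{kd}/256$ of $\theta(0)$, and there $F\geq\frac12\cdot\frac d2\cdot\frac9{16}>\frac d8$. So any algorithm must move that far to reach loss $d/8$. Under Armijo's condition, Cauchy--Schwarz gives $\norm{\theta(T)-\theta(0)}^2\leq\kappa^{-1}F(\theta(0))\sum_{t<T}\eta_t$. Since $\E[F(\theta(0))]=d$, the training time is $\Omega(k)$ with probability at least $0.9$. Whether it is $\exp(\Omega(k))$ at every width remains open.

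\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:ball}}

We need two lemmas. Call a map into a Euclidean space \emph{multi-affine} if it is affine in each scalar coordinate separately. The first lemma is the classical moment comparison behind Khintchine's inequality.

\begin{lemma}\label{lem:compare}
Let $h$ be multi-affine and $q\geq1$ an integer. Under Assumption \ref{assump:init}, $\E\norm{h(\theta(0))}^{2q}$ is at most its value for Gaussian $\xi$.
\end{lemma}
\begin{proof}
Fix all coordinates but one. As a function of the remaining copy of $\xi$, we have $\norm{h}^{2q}=(\norm{u}^2+2\inner{u,v}\xi+\norm{v}^2\xi^2)^q$ for some vectors $u,v$. Odd powers of $\xi$ have mean zero. Even powers have non-negative coefficients, since they involve only even powers of $\inner{u,v}$. So replacing this copy by a standard Gaussian cannot decrease the expectation. Repeat for every coordinate.
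\end{proof}

The second lemma bounds a supremum over a ball by an average, at a cost independent of the dimension. It combines the mean value property with the Gaussian case of the Harnack inequality of \citet{wang}.

\begin{lemma}\label{lem:harnack}
Let $h$ be multi-affine, $q\geq1$ and $Z\sim\mathcal N(0,s^2I)$. For all $\theta$ and $U$,
\[
\norm{h(\theta+U)}^2~\leq~\exp\left(\frac{\norm{U}^2}{(2q-1)s^2}\right)\left(\E\norm{h(\theta+Z)}^{2q}\right)^{1/q}.
\]
\end{lemma}
\begin{proof}
The coordinates of $Z$ are independent with mean zero, so
\[
h(\theta+U)=\E[h(\theta+U+Z)]=\E[h(\theta+Z)\Lambda]~,\qquad \Lambda:=\exp\left(\frac{\inner{U,Z}}{s^2}-\frac{\norm{U}^2}{2s^2}\right).
\]
For $p=2q/(2q-1)$ we have $(\E\Lambda^p)^{1/p}=\exp((p-1)\norm{U}^2/2s^2)$. Apply H\"older's inequality and square.
\end{proof}

We turn to the theorem. Let $h(\theta)$ be the matrix of all $r\times r$ minors of $P(\theta)$, equipped with the Frobenius norm. By the Cauchy--Binet formula, it is the product of the corresponding matrices for $W_k,\ldots,W_1$. Therefore $h$ is multi-affine and homogeneous of degree $kr$. Its largest singular value is $v_r(P)^r$, so $\norm{h(\theta)}\geq v_r(P(\theta))^r$.

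We first compute moments at a Gaussian Xavier initialization $\theta'$, by the standard reduction to chi-squared variables \citep{newman,hp}. The squared norm of a column of $h(\theta')$ is the Gram determinant of $r$ columns of $P(\theta')$. By rotation invariance and Gram--Schmidt, each layer multiplies this determinant by an independent copy of $\prod_{i=0}^{r-1}(\chi^2_{d-i}/d)$, where the factors are independent. Moreover, by the AM--GM inequality,
\begin{equation}\label{eq:chi}
\E[(\chi^2_n)^q]=n(n+2)\cdots(n+2q-2)\leq(n+q-1)^q~.
\end{equation}
Take $q=\lceil r/4\rceil$. Since $r\geq2$, both $2q-1$ and $r+1-2q$ are at least $r/4$. Summing over the $\binom dr$ columns with Minkowski's inequality,
\begin{align*}
\left(\E\norm{h(\theta')}^{2q}\right)^{1/q}
&\leq\binom dr\prod_{i=0}^{r-1}\left(1+\frac{q-1-i}{d}\right)^k\\
&\leq\left(\frac e\alpha\right)^r\exp\left(-\frac{kr(r+1-2q)}{2d}\right)
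\leq\left(\frac e\alpha\right)^re^{-kr\alpha/8}~.
\end{align*}

Now apply \lemref{lem:harnack} at $\theta(0)$ with $s^2=\alpha/(32d)$. For $\norm{U}\leq\rho$, the exponent in that lemma is at most $128\rho^2/\alpha^2=kr\alpha/32$. By \lemref{lem:compare}, applied conditionally on $Z$, we have $\E\norm{h(\theta(0)+Z)}^{2q}\leq\E\norm{h(\theta'+Z)}^{2q}$. Also, $\theta'+Z$ is distributed as $\sqrt{1+\alpha/32}\;\theta'$, and this scaling multiplies $\norm{h}^2$ by at most $e^{kr\alpha/32}$. Letting $V$ be the supremum in the theorem, we obtain
\[
\left(\E[V^{2qr}]\right)^{1/(qr)}\leq\frac e\alpha\exp\left(k\alpha\left(\frac1{32}+\frac1{32}-\frac18\right)\right)=\frac e\alpha e^{-k\alpha/16}~.
\]
By Markov's inequality, $V^2>\frac e\alpha e^{-k\alpha/32}$ with probability at most $e^{-qrk\alpha/32}\leq e^{-k\alpha r^2/128}$. This proves the theorem.

\subsection{Proof of \thmref{thm:main}}

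We start with two bounds at initialization that do not depend on the width.

\begin{lemma}\label{lem:init}
Under Assumption \ref{assump:init}, $\E\norm{P(\theta(0))}^2\leq e^2(k+1)$. Moreover, for a universal constant $C_0$, we have $\sum_j\norm{W_j(0)}^2\leq C_0k$ with probability at least $1-e^{-k}$.
\end{lemma}
\begin{proof}
Let $P=P(\theta(0))$ and $q=\lceil d/k\rceil$, and let $g\sim\mathcal N(0,I_d)$ be independent of $P$. Projecting $g$ on a top right singular vector gives $\E_g\norm{Pg}^{2q}\geq(2q-1)!!\,\norm{P}^{2q}\geq(q/e)^q\norm{P}^{2q}$. For Gaussian weights, $d^k\norm{Pg}^2$ is a product of $k+1$ independent $\chi^2_d$ variables. So by \lemref{lem:compare} and \eqref{eq:chi},
\[
\E\norm{P}^2\leq\left(\E\norm{P}^{2q}\right)^{1/q}\leq\frac eq(d+q-1)\left(1+\frac{q-1}d\right)^k\leq e^2(k+1)~.
\]
For the second claim, Assumption \ref{assump:init} implies $\E e^{s\xi}\leq e^{s^2/2}$ for all $s$. The standard norm bound for sub-Gaussian matrices \citep[Theorem 4.4.5]{vershynin} then gives $\Pr(\norm{W_j(0)}>C'(2+u))\leq2e^{-du^2}$ for all $u>0$, with $C'$ universal. Hence $\E\exp(c'\norm{W_j(0)}^2)\leq e$ for a universal $c'>0$. Independence and Markov's inequality give the claim with $C_0=2/c'$.
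\end{proof}

Let $\Bcal$ be the closed ball of radius $\rho$ around $\theta(0)$, and let $\epsilon=2\alpha^{-1/2}e^{-k\alpha/64}$. Euler's identity $\inner{\nabla F,\theta}=k\inner{\nabla f(P),P}$ is a familiar source of gradient lower bounds for homogeneous networks (e.g., \citealp{lyu}). The next lemma refines it using the approximate low rank of $P$.

\begin{lemma}\label{lem:gradient}
Suppose that $\sum_j\norm{W_j(0)}^2\leq C_0k$, that $v_r(P(\theta))\leq\epsilon$ on $\Bcal$, and that $\epsilon\leq\alpha/4$. Then every $\theta\in\Bcal$ with $\bar F(\theta)\geq8L\epsilon/\alpha$ satisfies
\[
\norm{\nabla F(\theta)}\geq\mu\bar F(\theta)~,\qquad\text{where}\quad\mu:=c_1\sqrt{k/r}~,\quad c_1:=\frac1{2(\sqrt{C_0}+1)}~.
\]
\end{lemma}
\begin{proof}
Let $R=\nabla f(P)$. Order the eigenvalues $\lambda_i$ of $R^\top P$ by decreasing modulus, and let $H=\sum_{i\leq r}|\lambda_i|$. By the inequalities of Weyl and Horn, for $i>r$,
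\[
|\lambda_i|\leq v_r(R^\top P)\leq v_r(R)\,\epsilon\leq\frac{\epsilon\norm{R}_*}{r}\leq\frac{\epsilon(L+\bar F)}r~.
\]
Since $\sum_i\lambda_i=\inner{R,P}\geq\bar F-L\epsilon$, it follows that
\[
H\geq\bar F-L\epsilon-\frac\epsilon\alpha(L+\bar F)\geq\frac34\bar F-\frac{2L\epsilon}\alpha\geq\frac{\bar F}2~.
\]
On the other hand, for every $j$, the matrix $G_j^\top W_j=A_j(R^\top B_jW_j)$ has the same eigenvalues as $(R^\top B_jW_j)A_j=R^\top P$. Write $W_j=W_j(0)+U_j$. The sum of the $r$ largest singular values is a norm, so by Weyl's inequality,
\[
H\leq\sqrt r\,\norm{G_j^\top W_j(0)}_F+\norm{G_j^\top U_j}_*\leq\norm{G_j}_F\left(\sqrt r\,\norm{W_j(0)}+\norm{U_j}_F\right).
\]
Summing over $j$ and using Cauchy--Schwarz gives $k\bar F/2\leq\norm{\nabla F}(\sqrt{C_0kr}+\rho)$. Since $\rho\leq\sqrt{kr}$, the lemma follows.
\end{proof}

We now prove the theorem, by a trajectory length argument in the style of \L{}ojasiewicz (see \citealp{absil}). Set
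\[
a:=\min\left\{\frac1{128},\frac{\kappa c_1}{1024}\right\},\qquad c:=\frac a2~,\qquad\nu:=Le^{-a\gamma}~.
\]
We take $C$ large enough in terms of $\kappa$. In particular $a\gamma\geq1$, and hence $\alpha\geq k^{-2/3}$. Since $k\alpha\geq\gamma$, we get $\epsilon/\alpha\leq2ke^{-\gamma/64}\leq\frac18e^{-a\gamma}$. Thus $\epsilon\leq\alpha/4$ and $\nu\geq8L\epsilon/\alpha$.

By \thmref{thm:ball}, \lemref{lem:init} and Markov's inequality, the hypotheses of \lemref{lem:gradient} and the bound $\bar F(\theta(0))\leq L(1+\norm{P(\theta(0))}^2)\leq Le^{a\gamma}$ all hold, except with probability at most
\[
e^{-\gamma/32}+e^{-k}+\left(1+e^2(k+1)\right)e^{-a\gamma}\leq e^{-c\gamma}~.
\]
Assume that they hold. Then for all $\theta\in\Bcal$,
\begin{equation}\label{eq:inball}
\bar F(\theta)\geq-\nu~,\qquad\text{and}\qquad\norm{\nabla F(\theta)}\geq\mu\bar F(\theta)~~\text{ if }~\bar F(\theta)>\nu~.
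\end{equation}
Since $\nu\leq Le^{-c\gamma}$, it suffices to show that the trajectory stays in $\Bcal$.

Consider gradient descent. Suppose that $\theta(0),\ldots,\theta(T)\in\Bcal$ and $\sum_{t<T}\eta_t\leq\frac dLe^{c\gamma}$. Write $\bar F_t=\bar F(\theta(t))$ and $\ell_t=\eta_t\norm{\nabla F(\theta(t))}$. The sequence $\bar F_t$ is non-increasing, and we split the steps $t<T$ into two phases.
\begin{itemize}
\item \emph{Steps with $\bar F_t>\nu$.} By \eqref{eq:descent} and \eqref{eq:inball},
\[
\ell_t\leq\frac{\bar F_t-\bar F_{t+1}}{\kappa\norm{\nabla F(\theta(t))}}\leq\frac1{\kappa\mu}\cdot\frac{\bar F_t-\bar F_{t+1}}{\bar F_t}~.
\]
If $\bar F_{t+1}>\nu$, the last fraction is at most $\log(\bar F_t/\bar F_{t+1})$, and these logarithms sum to at most $\log(Le^{a\gamma}/\nu)=2a\gamma$. At most one step of this phase has $\bar F_{t+1}\leq\nu$. Its fraction is at most $2$, because $\bar F_{t+1}\geq-\nu$. Since $\gamma/\mu=64\rho/c_1$, the total length of the phase is at most
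\[
\frac{2a\gamma+2}{\kappa\mu}\leq\frac{256a\rho}{\kappa c_1}\leq\frac\rho4~.
\]
\item \emph{Steps with $\bar F_t\leq\nu$.} These decrease the objective by at most $2\nu$ in total. By Cauchy--Schwarz and \eqref{eq:descent}, with all sums taken over this phase,
\[
\left(\sum_t\ell_t\right)^2\leq\left(\sum_t\eta_t\right)\left(\sum_t\eta_t\norm{\nabla F(\theta(t))}^2\right)\leq\frac dLe^{c\gamma}\cdot\frac{2\nu}\kappa=\frac{2d}\kappa e^{-c\gamma}~.
\]
As $\rho^2=2^{-12}kd\alpha^4\geq2^{-12}d/k^2$ and $\gamma\geq C\log k$, this is at most $(\rho/4)^2$.
\end{itemize}
Hence $\norm{\theta(T)-\theta(0)}\leq\rho/2$. The next step has length at most $\rho/2$, so $\theta(T+1)\in\Bcal$, and the claim follows by induction.

For gradient flow, consider the trajectory until it first reaches the boundary of $\Bcal$. While $\bar F>\nu$, we have $\norm{\dot\theta}\leq-\mu^{-1}\frac d{dt}\log\bar F$, so this phase has length at most $2a\gamma/\mu\leq\rho/4$. Afterwards $\int\norm{\dot\theta}^2dt\leq2\nu$, which by Cauchy--Schwarz contributes at most $\rho/4$ up to time $\frac dLe^{c\gamma}$. So the boundary is not reached by that time.

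\subsection{Proof of \thmref{thm:steps}}

Gradient flow is known to conserve the imbalance $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ \citep{arora,dhl}. We show that the imbalance is large at initialization, and that this keeps $v_r(P)$ exponentially small unless the layers grow. For a pair of consecutive layers $W,W'$, define
\[
S:=\frac{\norm{W}_F^2+\norm{W'}_F^2}{2d}~,\qquad D:=\frac{\norm{W'^\top W'-WW^\top}_*}{2d}~\leq~S~.
\]
The following is a form of an inequality of \citet{fuchs}.

\begin{lemma}\label{lem:pair}
$\norm{W'W}_*\leq d\sqrt{S^2-D^2}$.
\end{lemma}
\begin{proof}
Choose an orthogonal $O$ with $\tr(O^\top W'W)=\norm{W'W}_*$, and let $V=W'^\top O$. Then $VV^\top=W'^\top W'$ and $\inner{V,W}=\norm{W'W}_*$. The matrix $VV^\top-WW^\top$ is the symmetric part of $(V+W)(V-W)^\top$. Therefore
\[
(2dD)^2\leq\norm{V+W}_F^2\norm{V-W}_F^2=(2dS)^2-4\norm{W'W}_*^2~.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:imbalance}
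At initialization, $\E[S]=1$ and $\E[D]\geq b$, where $b\in(0,\frac12]$ is universal for $d\geq2$ and depends only on $c_2$ for $d=1$.
\end{lemma}
\begin{proof}
The first claim is immediate. Since $\E[W'^\top W']=I$, Jensen's inequality gives $2d\,\E[D]\geq\E\norm{I-WW^\top}_*$. For $d=1$, this is $\E|1-\xi^2|\geq\E[1-|\xi|]\geq c_2$.

Let $d\geq2$. An $m\times m$ minor of $W$ has second moment $m!/d^m$, and $\det(I+WW^\top)$ is the sum of the squares of all minors. Hence
\[
\phi_d:=\E\det\left(\frac{I+WW^\top}2\right)=2^{-d}\sum_{m=0}^d\binom dm\prod_{i=0}^{m-1}\left(1-\frac id\right).
\]
This is less than $1$ for each $d\geq2$. For $d\geq8$, splitting the sum at $m=d/4$ and using Hoeffding's inequality gives $\phi_d\leq e^{-d/8}+e^{-(d-4)/32}$. So $\phi_d\leq e^{-c'd}$ for all $d\geq2$, with a universal $c'>0$. Finally, $|1-u|\geq-\log\frac{1+u}2$ for all $u\geq0$. Summing over the eigenvalues of $WW^\top$ and using Jensen's inequality, $\E\norm{I-WW^\top}_*\geq-\log\phi_d\geq c'd$.
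\end{proof}

We now prove the theorem. Set $\beta=b^2/4$ and $c=\beta^2/32$, and redefine $\epsilon=e^{-\beta k/8}$. We take $C$ large enough in terms of $b$, so in particular $\epsilon<\frac12$. Group the layers into pairs $(W_{2i-1},W_{2i})$, and associate with the $i$-th pair the quantity
\[
X_i:=\frac{S-bD}{\sqrt{1-b^2}}~\geq~\sqrt{S^2-D^2}~,
\]
where the inequality is Cauchy--Schwarz. If $k$ is odd, $W_k$ forms a group of its own, with $X_i:=\frac12(1+\norm{W_k}_F^2/d)\geq\norm{W_k}_*/d$. By \lemref{lem:pair}, the product of the layers in group $i$ has $v_r$ at most $\frac drX_i$. So by Horn's inequality,
\[
\sigma_r(P(\theta))~\leq~\Phi(\theta):=\left(\frac dr\right)^k\prod_i(X_i+\beta)~.
\]
By Assumption \ref{assump:f}, it suffices to show that $\Phi<\epsilon$ along the trajectory.

At initialization the groups are independent. By \lemref{lem:imbalance}, each pair has $\E[X_i+\beta]\leq\sqrt{1-b^2}+\beta\leq1-\beta$, and an unpaired layer has $\E[X_i+\beta]=1+\beta$. For $k\geq9$, the product thus has mean at most $e^{-\beta k/3}$. By Markov's inequality, it is at most $e^{-\beta k/4}$ with probability at least $1-e^{-\beta k/12}\geq1-e^{-ck}$. Since $(d/r)^k\leq e^{2ck}\leq e^{\beta k/16}$, on this event
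\[
\Phi(\theta(0))\leq e^{-3\beta k/16}<\epsilon~.
\]

Suppose inductively that $\Phi(\theta(t))<\epsilon$ for all $t<T$. At these points, Assumption \ref{assump:f} gives $\inner{\nabla f(P),P}\geq-2L\epsilon$. By \eqref{eq:grad},
\[
\inner{G_j,W_j}=\inner{\nabla f(P),P}\qquad\text{and}\qquad G_jW_j^\top=W_{j+1}^\top G_{j+1}~.
\]
Therefore step $t$ increases $\norm{W_j}_F^2$ by at most $4\eta_tL\epsilon+\eta_t^2\norm{G_j}_F^2$, and changes $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ by exactly $\eta_t^2(G_{j+1}^\top G_{j+1}-G_jG_j^\top)$. Let $q_{i,t}$ be the sum of $\eta_t^2\norm{G_j}_F^2$ over the layers of group $i$. For a pair, $S$ increases by at most $(8\eta_tL\epsilon+q_{i,t})/2d$, and $D$ changes by at most $q_{i,t}/2d$. Since $b\leq\frac12$, the quantity $X_i$ increases by at most $(5\eta_tL\epsilon+q_{i,t})/d$. The same bound holds for an unpaired layer.

The function $\log(X+\beta)$ is increasing and $1/\beta$-Lipschitz on $X\geq0$. Summing over groups and steps, and using \eqref{eq:qv} and the bound on the training time,
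\[
\log\frac{\Phi(\theta(T))}{\Phi(\theta(0))}\leq\frac{5k\epsilon e^{ck}+ck}{\beta}<\frac{2ck}\beta=\frac{\beta k}{16}~.
\]
Hence $\Phi(\theta(T))<\epsilon$, which completes the induction. For gradient flow, the same computation holds without the terms $q_{i,t}$, and shows that $\Phi$ cannot reach $\epsilon$ in the allotted time.

It remains to remove \eqref{eq:qv} when $d=1$. We show that it follows from the induction hypothesis. For $t<T$ we have $|P|<\frac12$, so Assumption \ref{assump:f} gives $|f'(P)|\leq3L$. In a pair, $X_i\geq S/2$, so each of its weights has absolute value at most $\sqrt{2S}\leq2\sqrt{X_i}\leq(X_i+\beta)/\sqrt\beta$. For an unpaired layer, $1\leq(X_i+\beta)/\sqrt\beta$. Thus the product of all weights but one has absolute value at most $\Phi/\sqrt\beta$, and $|G_j|\leq3L\epsilon/\sqrt\beta$ for every $j$. Consequently,
\[
\sum_{t<T}\norm{\theta(t+1)-\theta(t)}^2\leq\frac{9kL^2\epsilon^2}\beta\left(\sum_{t<T}\eta_t\right)^2\leq\frac{9k}\beta\epsilon^2e^{2ck}\leq ck~.
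\]

\subsection{Proof of \lemref{lem:examples}}

\textbf{Part (a).} The loss is convex, and $f(tI)\to0$ as $t\to\infty$. It is $L$-Lipschitz, since
\[
|f(P)-f(P')|\leq2\,\E\norm{(P-P')x}_\infty\leq2\sqrt{2\log(2d)}\,\norm{P-P'}~.
\]
By \eqref{eq:convex}, it remains to show that $f(P)\geq1$ whenever $\operatorname{rank}(P)\leq c_0d$. (This is akin to the known fact that the hinge loss favors constant scores when no class is dominant; see \citealp{liu}.)

Subtracting the average row from every row of $P$ does not change $f$ or increase the rank. So we may assume that the rows $p_1,\ldots,p_d$ sum to zero, and that $P\neq0$. Let $\Pi$ be the orthogonal projection on their span, so $\tr\Pi\leq c_0d$. Let $s=Px$, $M=\max_js_j\geq0$ and $w=\E[M]$, and let $\hat y$ be the first index attaining $M$. Let $B=\max_j\norm{p_j}$. Since $w\geq\E[\max\{s_j,0\}]$ for each $j$, we have $B\leq\sqrt{2\pi}\,w$. A $B$-Lipschitz function of a standard Gaussian vector has variance at most $B^2$, so $\E[M^2]\leq w^2+B^2\leq9w^2$.

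The quantity $\max_{j\neq y}s_j$ equals $M$ if $\hat y\neq y$. Otherwise it is at least $-M$, as the scores sum to zero. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:hinge}
f(P)-1~\geq~\E\left[\max_{j\neq y}s_j-s_y\right]~\geq~w-6w\sqrt{\Pr(\hat y=y)}-\E[s_y]~.
\end{equation}
We bound the last two terms. Below, $o(1)$ refers to $d\to\infty$, uniformly in $P$.

Let $J=\{i:\Pi_{ii}>1/16\}$. Since $y$ is uniform, $\Pr(y\in J)\leq16c_0$. If $\hat y=y\notin J$, then
\[
\max_ix_i\leq\max_{i\notin J}(\Pi x)_i+((I-\Pi)x)_{\hat y}~.
\]
The left side exceeds $\sqrt{\log d}$ with probability $1-o(1)$. By a union bound, the first term on the right exceeds $\frac12\sqrt{\log d}$ with probability at most $1/d$. Since $\hat y$ is a function of $\Pi x$, the second term is, conditionally on $\Pi x$, a centered Gaussian of variance at most $1$. It exceeds $\frac12\sqrt{\log d}$ with probability at most $d^{-1/8}$. Thus $\Pr(\hat y=y)\leq16c_0+o(1)$.

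Next, let $m=\E[\max_ix_i]\leq\sqrt{2\log d}$. The sum $\sum_ix_i$ is independent of $y$. So by symmetry, $\E[x\mid y=i]$ has $i$-th coordinate $m$ and all other coordinates $-m/(d-1)$. As the entries of $P$ sum to zero, this gives
\[
\E[s_y]=\frac m{d-1}\tr P~.
\]
Sudakov's inequality \citep[Theorem 7.4.1]{vershynin} states that if $N$ of the rows are at pairwise distance at least $\delta$, then $w\geq c'\delta\sqrt{\log N}$ for a universal $c'>0$. Take $\delta=2w/(c'\sqrt{\log d})$. A maximal $\delta$-separated set of rows $z_1,\ldots,z_N$ then has $N\leq\sqrt d$. Partition the indices into sets $I_1,\ldots,I_N$ with $\norm{p_i-z_l}\leq\delta$ for $i\in I_l$. With $e_i$ denoting the standard basis, Cauchy--Schwarz gives
\[
\tr P=\sum_l\Big\langle z_l,\sum_{i\in I_l}e_i\Big\rangle+\sum_l\sum_{i\in I_l}\inner{p_i-z_l,\Pi e_i}\leq B\sqrt{Nd}+\delta\sqrt{d\tr\Pi}\leq Bd^{3/4}+\delta d\sqrt{c_0}~.
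\]
Hence $\E[s_y]\leq(\Ocal(\sqrt{c_0})+o(1))\,w$. For $c_0$ small enough and $d$ large enough, the right side of \eqref{eq:hinge} is therefore non-negative.

\textbf{Part (b).} If $Pv=0$ for a unit vector $v$, then $\norm{P-Y}\geq\norm{Yv}=1$. So \eqref{eq:convex} holds.

\textbf{Part (c).} The loss is convex, and $\inner{P,Y}\leq\norm{P}_*\leq r\norm{P}+d\sigma_r(P)$. Therefore
\[
\bar f(P)=\tfrac12\norm{P}_F^2-\inner{P,Y}+\lambda\norm{P}\geq-d\sigma_r(P)~.
\]
Moreover, $\bar f(P)\leq\frac d2\norm{P}^2+2d\norm{P}\leq2d(1+\norm{P}^2)$, and
\[
\norm{\nabla f(P)}_*\leq\sqrt d\,\norm{P-Y}_F+\lambda\leq\tfrac32d+f(P)=2d+\bar f(P)~.
\]

\textbf{Part (d).} Let $z=\inner{P,Y}$ and $\sigma=\sigma_r(P)$. Then $|z|\leq\norm{P}_*\leq\sqrt r\norm{P}_F+d\sigma$, and so $\frac{z^2}{4r}\leq\frac12\norm{P}_F^2+\frac{d^2\sigma^2}{2r}$. We have $\nabla f(P)=P-\tanh(z/4r)Y$. Using $0\leq\log\cosh u\leq u^2/2$ and $u\tanh u\leq u^2$,
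\[
f(P)\geq\frac12\norm{P}_F^2-\frac{z^2}{8r}\geq-\frac{d^2\sigma^2}{4r}~,\qquad
\inner{\nabla f(P),P}\geq\norm{P}_F^2-\frac{z^2}{4r}\geq f(P)-\frac{d^2\sigma^2}{2r}~.
\]
This gives the first part of the assumption. For the second, $f(P)\leq\frac d2\norm{P}^2$. Also, $\log\cosh u\leq|u|$ implies $f(P)\geq\frac1{2d}\norm{P}_*^2-\norm{P}_*\geq\norm{P}_*-2d$, so $\norm{\nabla f(P)}_*\leq\norm{P}_*+d\leq f(P)+3d$. Finally, the bound on $f(Y)$ follows from $\log\cosh u\geq u-\log2$.

\end{document}
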